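# The Sharp Cost of Removing Depth from Brownian Kernel Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strict hierarchy of function spaces shows that depth cannot be removed for free, but it does not say what the removal costs. We study this cost for the Brownian kernel ladders (BKLs) of Mohammadigohari, Di Fatta, Nicosia, and Pardalos, who proved that each depth contains a function at positive distance from every ball of the preceding depth.

On Euclidean unit balls of unrestricted dimension, we show that the largest uniform distance from a depth-$L$ function of complexity one to the depth-two ball of radius $r$ has exact order $(1+\ln r)^{-5/2^L}$ for every $L\ge3$. The constants are universal. Flattening a ladder to accuracy $\varepsilon$ therefore costs $\exp(\Theta_L(\varepsilon^{-2^L/5}))$ in the worst case. We also describe the transition to polynomial decay in bounded dimension.

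For any two consecutive depths, the distance is $O((\ln r)^{-5/8})$, and this is the best bound valid at all depths. Finally, the cost of removing one layer is superpolynomial at every depth if and only if the depth hierarchy of polynomial-size threshold circuits is infinite.

## 1 Introduction

In an infinitely wide model, the benefit of depth is measured by a norm. Strict inclusion between the spaces of two depths is a first step. For approximation and learning, one also needs to know how large a shallow norm must be to reproduce a deep function to a given accuracy, and how the answer depends on the input dimension.

Brownian kernel ladders [1] are recursive families of reproducing kernel Hilbert spaces (RKHSs). Each layer averages pullbacks of the Brownian kernel along functions of the layer below. Optimizing over the averaging measures defines a complexity $\widehat C^{(L)}$, with balls $\mathcal B^{(L)}_r$. Under a trace condition, Theorem 1(iii) of [1] gives a function of depth $L+1$ at positive uniform distance from every $\mathcal B_r^{(L)}$. The witness depends on one linear form, and the proof yields a distance of order $r^{-\theta}$ with $\theta>1$.

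We ask how far this ballwise separation can be improved. Let $\Delta^{L,K}(r)$ be the largest uniform distance from an element of $\mathcal B_1^{(L)}$ to $\mathcal B_r^{(K)}$, over Euclidean unit balls of all dimensions. Our main result is
$$
c\,(1+\ln r)^{-5/2^L}\le\Delta^{L,2}(r)\le C\,(1+\ln r)^{-5/2^L},\qquad L\ge3,\ r\ge1,
$$
with universal constants. The lower bound turns the polynomial cost in [1] into an exponential one. The upper bound shows that no example does better. In particular, high dimension cannot keep the distance bounded away from zero as $r\to\infty$.

The exponent can be read off from the example. In the unit ball, $m$ independent coordinates have size $m^{-1/2}$. Brownian profiles of unit norm turn them into signs of amplitude $m^{-1/4}$. A majority vote of these signs has margin $m^{-5/4}$, and each of the remaining $L-2$ layers takes a square root of the margin. At depth two, the same vote costs $e^{\Omega(m)}$.

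*Relation to Kernel Ladders and Depth Separation.* Depth-two BKLs correspond to the Brownian kernel networks of Follain and Bach [2]. Later work proves a strict hierarchy for a path-atomic variant [3], studies the Gaussian complexity of the adaptive ball [4], and separates Gaussian kernel ladders at prescribed budgets [5]. To our knowledge, the order of the ballwise distance has not been determined.

For neural networks, exponential separations between depths two and three are known for width [6, 7] and for norm [8]. Two works on shallow approximation are closest to ours. Safran, Eldan, and Shamir [9] approximate Lipschitz radial functions with width $\exp(O(\varepsilon^{-9}\ln(d/\varepsilon)))$, and give an exponential lower bound at accuracy of order $d^{-3}$. Venturi, Jelassi, Ozuch, and Bruna [10] flatten deep networks at a cost exponential in a power of $1/\varepsilon$, by expanding polynomials of Fourier features. These results do not identify the optimal power.

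We use the expansion idea of [10], the spectral norm of Barron [11], and the classical reduction of composition to norms of exponentials [12]. Applied globally, our expansion gives the exponent $4/2^L$. To reach $5/2^L$, we first localize the input using the covariance of a layer measure. Our lower bound adapts the dual-polynomial lifting of Sherstov [13] and Shi and Zhu [14], starting from Paturi's theorem [15]. Circuit barriers to depth separation are due to Vardi and Shamir [17], and our circuit simulations follow the standard pattern of [17, 18].

*Contributions.*

1. We construct explicit depth-$L$ functions of complexity at most one whose distance from $\mathcal B_r^{(2)}$ is at least $c(1+\ln r)^{-5/2^L}$, even in mean absolute error.
2. We prove a matching upper bound for the whole adaptive ball, and give two-sided bounds jointly in dimension, depth, and radius.
3. We bound the gap between any two depths independently of the dimension.
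4. We show that superpolynomial separation of all consecutive depths is equivalent to an infinite threshold-circuit hierarchy.

Sections 2 and 3 fix notation and define the gaps. Section 4 states the results, which are listed in Table 1. The appendices contain the proofs.

| Result | Content | Proof |
|---|---|---|
| Theorem 1 | sharp gap to depth two | B.1, B.2 |
| Theorem 2 | dimension-free bound for all pairs of depths | B.2 |
| Theorem 3 | equivalence with the circuit hierarchy | B.3 |

*Table 1. Main results.*

## 2 Notation

The input domain $\mathcal X$ is the closed Euclidean unit ball of $\mathbb R^d$. We write $\|\cdot\|_Q$ for the supremum norm on $Q\subseteq\mathcal X$, and $\|\cdot\|_\infty=\|\cdot\|_{\mathcal X}$. The letters $c,C$ denote positive universal constants, and $[m]=\{1,\dots,m\}$.

The Brownian kernel is $k^{(\mathrm B)}(s,t)=(|s|+|t|-|s-t|)/2$. Its RKHS $\mathcal H_{\mathrm B}$ consists of the absolutely continuous $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and $\|g\|_{\mathrm B}:=\|g'\|_{L^2}<\infty$. Let $\mathcal G$ be its unit ball. Every $g\in\mathcal G$ satisfies $|g(s)-g(t)|\le|s-t|^{1/2}$. The clipping function $\kappa(t)=\min\{1,\max\{0,t\}\}$ belongs to $\mathcal G$, and $\kappa\circ\kappa=\kappa$.

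For $t\ge0$, set
$$\Psi_d(t):=1+d\,(e^{t/d}-1).$$
This function is increasing, and
$$
\max\{1+t,e^{t/d}\}\le\Psi_d(t)\le de^{t/d},\qquad
\Psi_d(t)\le1+2t\ \ (t\le d),\qquad
\Psi_d(t)\ge\tfrac d2e^{t/d}\ \ (t\ge d).\tag{2.1}
$$

## 3 Brownian Kernel Ladders and Their Depth Gaps

### 3.1 Canonical Ladders

**Definition 1** (canonical ladder and complexity [1]). Let $\mathcal H^{(1)}$ be the space of linear forms $x\mapsto w^\top x$, normed by $\|w\|_2$. Given $\mathcal H^{(l)}$ and a Borel probability measure $\mu^{(l)}$ on its unit sphere, let $\mathcal H^{(l+1)}$ be the RKHS on $\mathcal X$ with kernel
$$k^{(l)}(x,x')=\int k^{(\mathrm B)}(u(x),u(x'))\,d\mu^{(l)}(u).$$
The complexity $\widehat C^{(L)}(f)$ is the infimum of $\|f\|_{\mathcal H^{(L)}}$ over all ladders whose $L$-th layer contains $f$. We set $\mathcal B_r^{(L)}=\{f:\widehat C^{(L)}(f)\le r\}$.

For a given ladder, $\mathcal U^{(l)}$ denotes the closed unit ball of $\mathcal H^{(l)}$.

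### 3.2 Depth Gaps

**Definition 2** (depth gap). For $L>K\ge2$ and $r\ge1$, let
$$
\Delta_d^{L,K}(r):=\sup_{f\in\mathcal B_1^{(L)}}\ \inf_{g\in\mathcal B_r^{(K)}}\|f-g\|_\infty,
\qquad
\Delta^{L,K}(r):=\sup_{d\ge1}\Delta_d^{L,K}(r).
$$

Both quantities are nonincreasing in $r$, and they are at most one by Lemma D1.

## 4 Results: Lower and Upper Bounds for Depth Gaps

### 4.1 The Gap to Depth Two

**Theorem 1** (sharp gap to depth two). *There are universal constants $c,C>0$ such that the following statements hold for all $d\ge1$, $L\ge3$, and $r\ge1$.*

*(i) Joint dependence on dimension, depth, and radius:*
$$c\,\Psi_d(C\ln r)^{-5/2^L}\le\Delta_d^{L,2}(r)\le C\,\Psi_d(c\ln r)^{-5/2^L}.$$

*(ii) Dimension-free order:*
$$c\,(1+\ln r)^{-5/2^L}\le\Delta^{L,2}(r)\le C\,(1+\ln r)^{-5/2^L}.$$

*(iii) Separation in the mean: there are $f\in\mathcal B_1^{(L)}$, realized with finitely supported layer measures, and a finitely supported probability measure $\nu$ on $\mathcal X$ such that*
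$$\inf_{g\in\mathcal B_r^{(2)}}\|f-g\|_{L^1(\nu)}\ge c\,\Psi_d(C\ln r)^{-5/2^L}.$$

**Remark 1.**

1. *Cost of flattening.* Let $R_L(\varepsilon)=\inf\{r\ge1:\Delta^{L,2}(r)\le\varepsilon\}$. For $0<\varepsilon\le1$, part (ii) gives
$$(c/\varepsilon)^{2^L/5}\le1+\ln R_L(\varepsilon)\le(C/\varepsilon)^{2^L/5}.$$
2. *Role of the dimension.* The order in (ii) is reached in dimension $O(1+\ln r)$, by a witness that depends on $r$. For fixed $d$ and $r\to\infty$, part (i) gives $\Delta_d^{L,2}(r)=r^{-\Theta(2^{-L}/d)}$.
3. *Consequence for learning.* Take $X\sim\nu$, $Y=f(X)$, and the absolute loss. Part (iii) bounds from below the risk of every depth-two predictor of radius $r$, however its ladder is selected. A single depth-$L$ unit ball contains a predictor of risk zero.

### 4.2 Gaps Between Deeper Ladders

**Theorem 2** (dimension-free bound for all depths). *There is a universal constant $C$ such that, for all $L>K\ge2$ and $r\ge1$,*
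$$\Delta^{L,K}(r)\le C\,(1+\ln r)^{-5/2^{L-K+2}}.$$

Together with Theorem 1(ii), this shows that $\sup_{K\ge2}\Delta^{K+1,K}(r)$ has exact order $(1+\ln r)^{-5/8}$.

We do not prove that Theorem 2 is sharp for any individual $K\ge3$. The next result identifies the obstacle. A *threshold circuit* has Boolean inputs and gates $\mathbb 1\{\sum_ia_iy_i+b>0\}$ with integer $a_i,b$. Its size is the number of inputs and gates plus the sum of all $|a_i|$ and $|b|$. Let $\mathsf{TC}^0_k$ be the nonuniform class of Boolean function sequences computed in depth $k$ and polynomial size, and let $\mathsf{TC}^0=\bigcup_k\mathsf{TC}^0_k$.

**Theorem 3** (equivalence with the circuit hierarchy).

*(i) If $\Delta^{K+1,K}(r)=O(r^{-\theta})$ for some $K\ge2$ and $\theta>0$, then $\mathsf{TC}^0=\mathsf{TC}^0_K$.*

*(ii) If $\mathsf{TC}^0=\mathsf{TC}^0_k$ for some $k\ge1$, then for every $K\ge k+2$ there is $\theta>0$ such that $\Delta^{K+1,K}(r)=O(r^{-\theta})$.*

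*Hence polynomial decay of $\Delta^{K+1,K}$ fails for every $K$ if and only if the hierarchy $(\mathsf{TC}^0_k)_k$ is infinite.*

**Remark 2.** It is known that $\mathsf{TC}^0_2\ne\mathsf{TC}^0_3$ [19]. To our knowledge, it remains open whether $\mathsf{TC}^0=\mathsf{TC}^0_3$. Extending the logarithmic lower bound to $\Delta^{K+1,K}$ for a single $K\ge5$ would settle this question.

## 5 Conclusion

The ballwise separation of [1] can be strengthened from a power of $1/r$ to $(\ln r)^{-5/8}$ between depths three and two. No pair of consecutive depths admits a larger order. Against depth two, the optimal exponent at depth $L$ is $5/2^L$.

Two questions remain. In fixed dimension, Theorem 1 determines the polynomial exponent only up to universal factors. For reference depth $K\ge3$, the exact order is unknown, and for $K\ge5$ a matching lower bound would require new circuit lower bounds.

## A Additional Notation

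Fix a ladder, a level $K\ge2$, and a scale $\eta>0$. Write $H=\mathcal H^{(K-1)}$ and $\mu=\mu^{(K-1)}$, and define
$$\rho(x,x')^2:=\int|w(x)-w(x')|^2\,d\mu(w).$$
Let $\mathcal W$ be the closed absolutely convex hull, in $C(\mathcal X;\mathbb C)$, of the functions
$$\frac{e^{iu}}{1+\eta\|u\|_H},\qquad u\in H.$$
Its gauge is $\|p\|_{\mathcal A}:=\inf\{t>0:p\in t\mathcal W\}\in[0,\infty]$.

A *cell* is a set $Q\subseteq\mathcal X$ with a marked point $x_0\in Q$ such that $\rho(x,x_0)\le\eta$ for all $x\in Q$. Given a cell, a number $\gamma>0$, and a real $v\in C(\mathcal X)$, let $[v]_\gamma$ be the infimum of the numbers $A>0$ with the following property: for every $\tau\ge1$ there is a real function $p$ with
$$\|v-v(x_0)-p\|_Q\le A/\tau,\qquad\|p\|_{\mathcal A}\le A\exp(\tau^\gamma).\tag{A.1}$$

A *depth-$l$ sum* is a function $a_0+\sum_ia_iy_i$ on $\{0,1\}^n$, where the $a_i$ are real and the $y_i$ are computed by threshold circuits of depth at most $l$. Inputs have depth zero. The size of the sum is $\sum_{i\ge0}|a_i|$ plus the sizes of these circuits. If the size is $s$, the coefficients can be rounded to a common denominator $O(sM)$ while changing the sum by at most $1/M$.

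## B Proofs

### B.1 Proof of Theorem 1: Lower Bounds

We prove (iii), which implies the lower bound in (i). The lower bound in (ii) then follows from (2.1) by taking $d\ge C\ln r$.

Let $c_0$ be the constant of Lemma D2, and put $c_1=c_0/16$. Fix a power of two $q_0\ge2^{8/c_0}$. Fix an odd $m_0$ such that $2^{c_1m-1}\ge24m$ for all $m\ge m_0$. In Steps 1–3, $m$ is odd with $m_0\le m\le d$, and $q\ge q_0$ is a power of two.

**Step 1** (the witness): Take the sequence of length $q/2$ from Lemma D3, followed by its negative. This gives $\phi\in\{\pm1\}^q$ with
$$\sum_{a=1}^q\phi(a)=0,\qquad\Big|\frac1q\sum_{a=1}^q\phi(a)e^{ia\vartheta}\Big|\le\frac2{\sqrt q}\quad(\vartheta\in\mathbb R).\tag{B.1}$$
Put $h=1/(q\sqrt m)$. Let $\psi$ interpolate linearly the values $\psi(0)=0$ and $\psi(ah)=\phi(a)$, $a\in[q]$, and extend it constantly on both sides of $[0,qh]$. Then $\|\psi\|_{\mathrm B}^2\le4q/h=4q^2\sqrt m$. Define
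$$u(x)=\sum_{j=1}^m\psi(x_j),\qquad F=\kappa\circ u.$$

By Lemma C1(ii), some second layer contains $u$ with norm at most $2qm^{5/4}$. We have $F=\kappa\circ u$ and $F=\kappa\circ F$. Applying the same lemma $L-2$ more times, with one atom each time, gives
$$\widehat C^{(L)}(F)\le(2qm^{5/4})^{2^{2-L}}\le A:=2\,(q^4m^5)^{2^{-L}}.$$
Thus $f:=F/A\in\mathcal B_1^{(L)}$. The grid $\{h,\dots,qh\}^m\times\{0\}^{d-m}$ lies in $\mathcal X$. On it, $u$ is an odd integer, so $F(x)=\mathrm{MAJ}(\psi(x_1),\dots,\psi(x_m))$.

**Step 2** (a signed measure with small Fourier transform): By Lemma D2 and finite-dimensional duality, there is $\zeta:\{\pm1\}^m\to\mathbb R$, orthogonal to all polynomials of degree less than $c_0m$, such that
$$\sum_z|\zeta(z)|=1,\qquad\sum_z\zeta(z)\,\mathrm{MAJ}(z)\ge\tfrac13.$$
Let $\nu_z$ be uniform on the grid points with $\psi(x_j)=z_j$ for all $j\in[m]$. Set
$$\Lambda=\sum_z\zeta(z)\nu_z,\qquad\nu=\sum_z|\zeta(z)|\nu_z.$$
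Then $\Lambda$ has total mass zero, $|\Lambda|=\nu$, and $\int f\,d\Lambda\ge1/(3A)$.

Under $\nu_z$ the coordinates are independent, and $x_j=ah$ has probability $(1+z_j\phi(a))/q$. Hence, for $\omega\in\mathbb R^d$,
$$\int e^{i\omega^\top x}d\nu_z=\prod_{j=1}^m(\alpha_j+z_j\beta_j),\qquad
\alpha_j=\frac1q\sum_ae^{iah\omega_j},\quad\beta_j=\frac1q\sum_a\phi(a)e^{iah\omega_j}.$$
It follows that
$$
\Big|\int e^{i\omega^\top x}d\Lambda\Big|
\overset{(a)}\le\sum_{S\subseteq[m],\,|S|\ge c_0m}\ \prod_{j\in S}|\beta_j|
\overset{(b)}\le2^m\Big(\frac2{\sqrt q}\Big)^{c_0m}
\overset{(c)}\le q^{-4c_1m}=:\delta.
$$
In (a) we expand the product and use $|\alpha_j|\le1$ and the properties of $\zeta$. Step (b) uses (B.1), and (c) uses $q\ge q_0$.

**Step 3** (correlation with depth two): Let $\|w\|_2=1$ and $\xi\in\mathbb R$. Since $\Lambda$ has mass zero and total variation one,
$$\Big|\int(e^{i\xi w^\top x}-1)\,d\Lambda\Big|\le\min\{|\xi|,\delta\}.$$
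Lemma C2 with $T=\delta$ gives $|\int g_0(w^\top x)\,d\Lambda|\le2\sqrt\delta$ for all $g_0\in\mathcal G$. By Lemma C1(i), $|\int g\,d\Lambda|\le2r\sqrt\delta$ for all $g\in\mathcal B_r^{(2)}$.

Suppose that $r\le q^{c_1m}$. Then $r\sqrt\delta\le q^{-c_1m}\le1/(24qm)\le1/(12A)$. Consequently, every $g\in\mathcal B_r^{(2)}$ satisfies
$$\|f-g\|_{L^1(\nu)}\ge\int(f-g)\,d\Lambda\ge\frac1{6A}=\frac1{12}(q^4m^5)^{-2^{-L}}.\tag{B.2}$$

**Step 4** (choice of parameters): Put $t=\ln r$, and let $d'\ge d/2$ be the largest odd integer not exceeding $d$.

- Suppose that $d\ge m_0$ and $t\le c_1d'$. Take $q=q_0$ and the least odd $m\ge\max\{m_0,t/c_1\}$. Then $m\le d'$, $r\le q^{c_1m}$, and $m\le C(1+t)\le C\Psi_d(t)$. Apply (B.2).
- Suppose that $d\ge m_0$ and $t>c_1d'$. Take $m=d'$ and the least power of two $q\ge q_0e^{t/(c_1d')}$. Then $r\le q^{c_1m}$. Since $2t/c_1\ge d$, (2.1) gives $qm\le2q_0de^{2t/(c_1d)}\le4q_0\Psi_d(2t/c_1)$. Apply (B.2).
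- Suppose that $d<m_0$. Put $s=(2r)^{-4}$ and $f(x)=s^{2^{1-L}}\kappa(x_1/s)$, and let $\nu$ be the point mass at $se_1$. Applying Lemma C1(ii) $L-1$ times gives $f\in\mathcal B_1^{(L)}$. Every $g\in\mathcal B_r^{(2)}$ has $|g(se_1)|\le r\sqrt s=1/(4r)$ by Lemma D1. Hence $\|f-g\|_{L^1(\nu)}\ge\frac12(2r)^{-8/2^L}$. Finally, $r^8\le\Psi_d(2m_0t)^5$ by (2.1).

In each case (iii) holds with universal constants. ∎

### B.2 Proof of Theorem 2 and of the Upper Bounds in Theorem 1

Let $n=L-K\ge1$, let $m\ge1$ be an integer, and let $q\ge1$ be real. Assume either that $q=1$, or that $K=2$ and $m=d$. We first prove
$$\Delta_d^{L,K}\big((10^5q)^{4m}\big)\le10^5\varepsilon,\qquad\varepsilon:=(q^2m^5)^{-2^{-n-2}}.\tag{B.3}$$
By scaling and continuity, it suffices to approximate $f\in\mathcal U^{(L)}$ for a fixed ladder. We use the notation of Appendix A with
$$a=\frac1{q\sqrt m},\qquad\eta=10a.$$

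**Step 1** (a finite-dimensional sketch): The space $H$ is separable, because its kernel is continuous. The operator $\int w\otimes w\,d\mu(w)$ on $H$ is positive and has trace one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenfunctions $\varphi_j$. Then
$$\rho(x,x')^2=\sum_j\lambda_j(\varphi_j(x)-\varphi_j(x'))^2,\qquad\sum_j\varphi_j(x)^2\le1,$$
where the second relation follows from Bessel's inequality and Lemma D1.

Put $\Theta(x)=(\sqrt{\lambda_j}\,\varphi_j(x))_{j\le m}\in\mathbb R^m$, padded with zeros if necessary. By Cauchy–Schwarz, $\|\Theta(x)\|_1\le1$. If $q=1$, the terms $j>m$ contribute at most $4\lambda_{m+1}\le4/m=4a^2$ to $\rho^2$. If $K=2$ and $m=d$, there are no such terms. In both cases,
$$\rho(x,x')^2\le\|\Theta(x)-\Theta(x')\|_2^2+4a^2.\tag{B.4}$$

**Step 2** (Gaussian windows): Partition $\{y\in\mathbb R^m:\|y\|_1\le5\}$ into finitely many Borel sets $S_k$ of Euclidean diameter at most $a$. Let $Z$ be a standard Gaussian vector in $\mathbb R^m$, and define
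$$\chi_k(x)=\mathbb P\big(\Theta(x)+a^2Z\in S_k\big),\qquad Q_k=\{x\in\mathcal X:\operatorname{dist}(\Theta(x),S_k)\le4a\}.$$
By (B.4), $Q_k$ has $\rho$-diameter at most $\sqrt{85}\,a\le\eta$. Each nonempty $Q_k$ is therefore a cell, with any marked point.

Since $\mathbb Ee^{\|Z\|_2^2/4}=2^{m/2}$ and $m\le a^{-2}$, the event $\|a^2Z\|_2>4a$ has probability at most $e^{-3/a^2}$. Outside this event, $\|a^2Z\|_1\le4a\sqrt m\le4$, so $\Theta(x)+a^2Z$ lies in some $S_k$ with $x\in Q_k$. Therefore
$$\sum_k\chi_k(x)\le1,\qquad\sum_{k:\,x\in Q_k}\chi_k(x)\ge1-e^{-3/a^2}.\tag{B.5}$$

The Fourier representation of the Gaussian density gives
$$\chi_k(x)=(2\pi a^4)^{-m/2}\int_{S_k}\mathbb E\,e^{iZ^\top(\Theta(x)-y)/a^2}\,dy.$$
The function $Z^\top\Theta$ belongs to $H$, and $\mathbb E\|Z^\top\Theta\|_H\le(\sum_j\lambda_j)^{1/2}=1$. The sets $S_k$ have total volume $10^m/m!\le(10e/m)^m$. By Lemma C3(i),
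$$\sum_k\|\chi_k\|_{\mathcal A}\le\Big(\frac{10e}m\Big)^m\Big(\frac{q^2m}{\sqrt{2\pi}}\Big)^m\Big(1+\frac{10}a\Big)\le\frac{11}a(11q^2)^m.\tag{B.6}$$

**Step 3** (local approximation): On any cell, Lemma C4 gives $[v]_{1/2}\le3\sqrt\eta\le10^4\sqrt\eta$ for $v\in\mathcal U^{(K)}$. Lemma C5 carries such a bound to the functions $g\circ v$ with $g\in\mathcal G$. Lemmas C1(i) and C3(iii) then carry it to the unit ball of the next layer. By induction,
$$[v]_{2^l}\le10^4\,\eta^{2^{-l-1}},\qquad v\in\mathcal U^{(K+l)},\quad l\ge1.$$

Apply this to $f$ on $Q_k$, with $l=n$ and $\tau=m^{2^{-n}}$, and add the constant $f(x_0)$ to the approximant. Note that $\eta\le10$, $10^{1/4}<1.8$, and $\eta^{2^{-n-1}}/\tau\le10^{1/4}\varepsilon$. We obtain real functions $p_k$ with
$$\|f-p_k\|_{Q_k}\le2\cdot10^4\varepsilon,\qquad\|p_k\|_\infty\le\|p_k\|_{\mathcal A}\le2\cdot10^4e^m.\tag{B.7}$$
If $Q_k$ is empty, set $p_k=0$.

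**Step 4** (gluing): Let $p=\sum_k\chi_kp_k$. Then
$$\|f-p\|_\infty\overset{(a)}\le2\cdot10^4\varepsilon+e^{-3/a^2}(1+2\cdot10^4e^m)\overset{(b)}\le5\cdot10^4\varepsilon.$$
Here (a) uses (B.5), (B.7), and $\|f\|_\infty\le1$. Step (b) uses $m\le a^{-2}$ and $e^{-2/a^2}\le a^2\le(q^2m^5)^{-1/8}\le\varepsilon$.

Since $f(0)=0$, the function $p-p(0)$ is within $10^5\varepsilon$ of $f$. By Lemma C3, (B.6), and (B.7), it lies in the uniform closure of the depth-$K$ ball of radius
$$\frac{\sqrt2}{10a}\cdot2\cdot10^4e^m\cdot\frac{11}a(11q^2)^m\le4\cdot10^4\,q^2m\,(30q^2)^m\le(10^5q)^{4m}.$$
This proves (B.3).

**Step 5** (choice of parameters): Put $t=\ln r$ and $b=4\ln10^5$. If $t<b$, Theorem 2 follows from $\Delta^{L,K}\le1$. Otherwise it follows from (B.3) with $q=1$ and $m=\lfloor t/b\rfloor\ge(1+t)/(4b)$. The case $K=2$ is the upper bound in Theorem 1(ii).

For Theorem 1(i), take $c\le1/(2b)<1/20$. If $t\le2bd$, then $\Psi_d(ct)\le1+t$ by (2.1), and the bound just proved suffices. If $t>2bd$, use (B.3) with $K=2$, $m=d$, and $q=e^{t/(8d)}$. The radius is $e^{bd+t/2}\le r$, and
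$$q^2m^5=\big(de^{t/(20d)}\big)^5\ge\Psi_d(ct)^5.\qquad∎$$

### B.3 Proof of Theorem 3

In this proof, polynomial bounds may depend on the depths and on the constants in the hypothesis, but not on $d$. On Boolean inputs, a threshold gate equals $\kappa(\sum_ia_iy_i+b)$. Since $\kappa$ is the identity on $[0,1]$, values can be copied across layers. A circuit of depth at most $l$ is therefore a network as in Lemma C6, with $l$ hidden layers and polynomial parameters.

*Proof of (i).* Let $y$ be computed by a circuit of depth at most $K$ and size $s$ on $n$ inputs, and put $\iota(z)=z/\sqrt n$. By Lemma C6,
$$y=y(0)+f\circ\iota,\qquad\widehat C^{(K+1)}(f)\le\operatorname{poly}(s).$$
By the hypothesis and homogeneity, $f$ is within $1/M$ of a depth-$K$ function of complexity $\operatorname{poly}(sM)$. Rescaling that function and applying Lemma C7 shows that $y$ is within $2/M$ of a depth-$(K-1)$ sum of size $\operatorname{poly}(sM)$.

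Now take a circuit of depth $K+1$ and size $s$. By integrality, its top gate can be written as $\mathbb 1\{\sum_ia_iy_i+b>1/2\}$. Replace each $y_i$ by such a sum with $M=16s$, and round the coefficients to a common polynomial denominator. The argument changes by at most $1/4$, so the output is unchanged. Clearing denominators gives a depth-$K$ circuit of size $\operatorname{poly}(s)$.

In a deeper circuit, apply this to the subcircuit of every gate at level $K+1$. The depth decreases by one at polynomial cost. Iterating gives $\mathsf{TC}^0=\mathsf{TC}^0_K$.

*Proof of (ii).* We may assume $k=K-2$. Every depth-$K$ circuit of size $s$ has an equivalent depth-$k$ circuit of size $\operatorname{poly}(s)$. To see this, apply the hypothesis to the sequence whose $s$-th member is a hardest such circuit, padded to $s$ inputs. Fix a ladder, $f\in\mathcal U^{(K+1)}$, and an integer $M\ge1$.

**Step 1** (reduction of the dimension): Let $D=\min\{d,M^{2^{K+1}}\}$. Let $P$ project onto $D$ leading eigenvectors of $\int ww^\top d\mu^{(1)}(w)$. After a rotation, these are the first $D$ coordinate vectors. If $D<d$, the reproducing property gives, for $v\in\mathcal U^{(2)}$,
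$$|v(x)-v(Px)|^2\le\int|w^\top(x-Px)|\,d\mu^{(1)}(w)\le D^{-1/2}.$$
By Lemma C1(i), each further layer takes a square root of the bound on the increment. Hence $|f(x)-f(Px)|\le1/M$. This also holds when $D=d$.

**Step 2** (Boolean encoding): Let $N,S\ge1$ be integers. For $j\in[D]$, $\sigma=\pm1$, $t\in[N]$, and $\omega\in\{0,\dots,S-1\}$, set
$$z^\omega_{j,\sigma,t}(x)=\kappa\big(S(\sigma Nx_j-t)-\omega\big),\qquad\iota(z)=\frac1N\sum_{j,\sigma,t}\sigma z_{j,\sigma,t}\,e_j.$$
An entry with index $j$ is non-Boolean only if the fractional part of $N|x_j|$ lies in $(\omega/S,(\omega+1)/S)$. For each $x$, the vector $z^\omega(x)$ is thus Boolean for all but at most $D$ values of $\omega$.

When it is Boolean, $\iota(z^\omega(x))$ moves each coordinate of $Px$ toward zero by at most $2/N$, so it lies in $\mathcal X$. By Lemma D1, some $N=\operatorname{poly}(M)$ ensures $|f(\iota(z^\omega(x)))-f(Px)|\le1/M$.

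**Step 3** (simulation): By Lemma C7 and the collapse, there is a depth-$k$ sum $\Gamma$ of size $s=\operatorname{poly}(M)$ within $1/M$ of $f\circ\iota$ at the Boolean points mapped into $\mathcal X$. This sum does not depend on $S$. Implementing its gates by $\kappa$ extends it to non-Boolean inputs in $[0,1]$, with $|\Gamma|\le s$. Put
$$F(x)=\frac1S\sum_{\omega}\Gamma(z^\omega(x)),\qquad S=\lceil MD(s+1)\rceil.$$
Then $\|F-f\|_\infty\le3/M+D(s+1)/S\le4/M$. The function $F$ is a network with $k+1=K-1$ hidden layers and parameters $\operatorname{poly}(M)$. By Lemma C6, $F-F(0)$ has depth-$K$ complexity $\operatorname{poly}(M)$. Thus $\Delta^{K+1,K}(\operatorname{poly}(M))\le8/M$ for every $M$. ∎

## C Internal Lemmas

**Lemma C1** (atoms). *Fix a ladder and a level $l$.*

*(i) The ball $\mathcal U^{(l+1)}$ lies in the uniformly closed convex hull of $\{g\circ u:g\in\mathcal G,\ u\in\mathcal U^{(l)}\}$.*

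*(ii) Let $u_1,\dots,u_s\in\mathcal H^{(l)}$ be nonzero. Choose $\mu^{(l)}=\sum_j\pi_j\delta_{u_j/\|u_j\|}$, with positive weights summing to one. Then, for all $g_j\in\mathcal H_{\mathrm B}$,*
$$\Big\|\sum_jg_j\circ u_j\Big\|_{\mathcal H^{(l+1)}}^2\le\sum_j\pi_j^{-1}\|u_j\|_{\mathcal H^{(l)}}\|g_j\|_{\mathrm B}^2.$$
*In particular, for given nonzero $g_j$, suitable weights make the norm at most $\sum_j\|u_j\|_{\mathcal H^{(l)}}^{1/2}\|g_j\|_{\mathrm B}$.*

*Proof.* (i) Otherwise, Hahn–Banach gives $f\in\mathcal U^{(l+1)}$ and a signed measure $\Lambda$ with $\Lambda(f)>\sup_{g,u}|\Lambda(g\circ u)|$. All these functions are equicontinuous, so we may take $\Lambda=\sum_ia_i\delta_{x_i}$ with finitely many terms. The reproducing property, used in $\mathcal H^{(l+1)}$ and then in $\mathcal H_{\mathrm B}$, gives the contradiction
$$\Lambda(f)^2\le\sum_{i,j}a_ia_jk^{(l)}(x_i,x_j)=\int\sup_{g\in\mathcal G}\Lambda(g\circ u)^2\,d\mu^{(l)}(u).$$

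(ii) The profile $t\mapsto g_j(\|u_j\|t)$ has squared norm $\|u_j\|\|g_j\|_{\mathrm B}^2$. Pullback does not increase RKHS norms [1, Lemma C4]. The inequality now follows from the norm formula for a weighted sum of kernels [1, Section 2]. For the last claim, take $\pi_j$ proportional to $\|u_j\|^{1/2}\|g_j\|_{\mathrm B}$. ∎

**Lemma C2** (spectral bounds for profiles). *For $g\in\mathcal H_{\mathrm B}$, put $\widehat g(\xi)=(2\pi i\xi)^{-1}\int g'(t)e^{-i\xi t}dt$, with the Fourier transform taken in $L^2$. Then $g(t)=\int\widehat g(\xi)(e^{i\xi t}-1)\,d\xi$, and for every $T>0$,*
$$\int_{|\xi|\le T}|\xi\,\widehat g(\xi)|\,d\xi\le T^{1/2}\|g\|_{\mathrm B},\qquad\int_{|\xi|>T}|\widehat g(\xi)|\,d\xi\le T^{-1/2}\|g\|_{\mathrm B}.$$

*Proof.* The representation is Parseval's identity applied to $g(t)=\int_0^tg'$. Also, $\int|\xi\widehat g(\xi)|^2d\xi=\|g\|_{\mathrm B}^2/(2\pi)$. Both bounds follow by Cauchy–Schwarz. ∎

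**Lemma C3** (the spectral algebra).

*(i) One has $\|1\|_{\mathcal A}\le1$, $\|p\|_\infty\le\|p\|_{\mathcal A}$, $\|\operatorname{Re}p\|_{\mathcal A}\le\|p\|_{\mathcal A}$, and $\|p_1p_2\|_{\mathcal A}\le\|p_1\|_{\mathcal A}\|p_2\|_{\mathcal A}$. The triangle inequality holds for sums and for Bochner integrals in $C(\mathcal X;\mathbb C)$.*

*(ii) If $p$ is real and $r=\sqrt2\,\|p\|_{\mathcal A}/\eta<\infty$, then $p-p(0)$ lies in the uniform closure of $\mathcal B_r^{(K)}$.*

*(iii) Each set $\{v:[v]_\gamma\le A\}$ is convex and uniformly closed.*

*Proof.* (i) The set $\mathcal W$ is closed, convex, stable under conjugation, and bounded by one, and it contains $1$. It is stable under products because $1+\eta\|u+u'\|_H\le(1+\eta\|u\|_H)(1+\eta\|u'\|_H)$.

(ii) Elements of $H$ vanish at the origin. Hence $p-p(0)$ is a uniform limit of finite sums $\sum_j\operatorname{Re}[c_j(e^{iu_j}-1)]$ with $u_j\ne0$ and $\eta\sum_j|c_j|\|u_j\|_H\le\|p\|_{\mathcal A}$. Define $g_j(t)=\operatorname{Re}[c_j(e^{i\|u_j\|_Ht}-1)]$ on $[-1,1]$, extended constantly on both sides. By Lemma D1, the $j$-th term equals $g_j(u_j/\|u_j\|_H)$. Since $\|g_j\|_{\mathrm B}\le\sqrt2|c_j|\|u_j\|_H$, Lemma C1(ii) applies.

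(iii) Convex combinations of approximants in (A.1) prove convexity. For closedness, let $v$ be in the closure, let $A<A''<A'$, and fix $\tau$. Choose $\tilde v$ in the set with $2\|v-\tilde v\|_\infty\le(A'-A'')/\tau$. An approximant for $\tilde v$ with constant $A''$ is then an approximant for $v$ with constant $A'$. ∎

**Lemma C4** (one layer on a cell). *On every cell, $[v]_{1/2}\le3\sqrt\eta$ for all $v\in\mathcal U^{(K)}$.*

*Proof.* By density and Lemma C3(iii), we may assume that $v=\sum_ia_ik^{(K-1)}(\cdot,x_i)$ is a finite sum. Put $h_w=\sum_ia_ik^{(\mathrm B)}(\cdot,w(x_i))$. Then $v(x)=\int h_w(w(x))\,d\mu(w)$ and $\int\|h_w\|_{\mathrm B}^2\,d\mu=\|v\|_{\mathcal H^{(K)}}^2\le1$. Moreover, $\widehat h_w(\xi)$ is jointly continuous for $\xi\neq0$. By Lemma C2,
$$v(x)-v(x_0)=\iint\widehat h_w(\xi)\big(e^{i\xi w(x)}-e^{i\xi w(x_0)}\big)\,d\xi\,d\mu(w).$$

Given $\tau\ge1$, set $T_0=1/(\eta\tau^2)$ and $T_1=\tau^2/\eta$. Let $p$ be the real part of the same integral restricted to $T_0<|\xi|\le T_1$. For $x\in Q$, Lemma C2 and Cauchy–Schwarz give
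$$|v(x)-v(x_0)-p(x)|\le T_0^{1/2}\rho(x,x_0)+2T_1^{-1/2}\le3\sqrt\eta/\tau.$$
The difference of exponentials has $\mathcal A$-norm at most $2+\eta|\xi|$. Hence
$$\|p\|_{\mathcal A}\le2T_0^{-1/2}+\eta T_1^{1/2}=3\sqrt\eta\,\tau\le3\sqrt\eta\,e^{\sqrt\tau}.\qquad∎$$

**Lemma C5** (composition without logarithmic loss). *Let $\gamma=1/2$ or $\gamma\ge2$, and put $\gamma'=2\max\{\gamma,1\}$. For every real $v\in C(\mathcal X)$ and every $g\in\mathcal G$,*
$$[g\circ v]_{\gamma'}\le100\,[v]_\gamma^{1/2}.$$

*Proof.* **Step 1** (normalization and scales): Let $A>[v]_\gamma$. Replace $v$ by $(v-v(x_0))/A$, and replace $g$ by
$$t\mapsto A^{-1/2}\big[g(v(x_0)+At)-g(v(x_0))\big],$$
which still belongs to $\mathcal G$. It thus suffices to prove $[g\circ v]_{\gamma'}\le100$ when $v(x_0)=0$ and (A.1) holds with $A=1$.

For $j\ge0$, let $p_j$ be an approximant for $\tau=2^j$. Put $p_{-1}=0$ and $\delta_j=p_j-p_{j-1}$. Using $\|p_0\|_\infty\le e$, we have
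$$\|v\|_Q\le4,\qquad\|\delta_j\|_Q\le3\cdot2^{-j},\qquad\|\delta_j\|_{\mathcal A}\le2\exp(2^{j\gamma}).$$

**Step 2** (a separate Taylor degree at each scale): Fix an integer $J\ge0$. Put $T=2^J$, $b_j=2^{J-j}$, $n_j=18b_j$, and $E_n(z)=\sum_{k<n}z^k/k!$. For $|\xi|\le T$, define
$$P_\xi=\prod_{j=0}^JE_{n_j}(i\xi\delta_j),\qquad\vartheta=|\xi|/T\le1.$$
For real $s$, one has $|e^{is}-E_n(is)|\le(e|s|/n)^n$. On $Q$ we have $|\xi\delta_j|\le3\vartheta b_j$, so the $j$-th factor differs from $e^{i\xi\delta_j}$ by at most $(\vartheta/2)^{n_j}\le\vartheta2^{-n_j}$. The exact factors have modulus one, and $\sum_j2^{-n_j}\le2^{-17}$. Therefore
$$\|P_\xi-e^{i\xi p_J}\|_Q\le\prod_j(1+\vartheta2^{-n_j})-1\le\vartheta.\tag{C.1}$$

**Step 3** (norm of the product): Let $M_j=2^{j+1}\exp(2^{j\gamma})$. Then $T\|\delta_j\|_{\mathcal A}\le b_jM_j$, and $\ln M_j\le3\cdot2^{j\gamma}$ because $\gamma\ge1/2$. We obtain
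$$
\|P_\xi-1\|_{\mathcal A}
\overset{(a)}\le\vartheta\prod_{j=0}^JE_{n_j}(b_jM_j)
\overset{(b)}\le\vartheta\exp\Big(55\sum_{j=0}^J2^{J-j}2^{j\gamma}\Big)
\overset{(c)}\le\vartheta\exp\big(256\,T^{\gamma'/2}\big).\tag{C.2}
$$
For (a), expand the product and use Lemma C3(i); every nonconstant monomial carries a factor $\vartheta$. Step (b) uses $E_n(bM)\le M^ne^b$ for $M\ge1$. For (c), the geometric sum is at most $4T$ if $\gamma=1/2$, and at most $2T^\gamma$ if $\gamma\ge2$.

**Step 4** (integration over frequencies): Set
$$p=\operatorname{Re}\int_{|\xi|\le T}\widehat g(\xi)(P_\xi-1)\,d\xi.$$
On $Q$, replacing $g\circ v$ by $g\circ p_J$ costs at most $T^{-1/2}$. By Lemma C2, discarding the frequencies $|\xi|>T$ costs at most $2T^{-1/2}$. The same lemma gives $\int_{|\xi|\le T}|\widehat g(\xi)|\,\vartheta\,d\xi\le T^{-1/2}$. Hence (C.1), (C.2), and $\gamma'\ge2$ yield
$$\|g\circ v-p\|_Q\le4T^{-1/2},\qquad\|p\|_{\mathcal A}\le\exp\big((16\sqrt T)^{\gamma'}\big).$$

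If $\tau\ge16$, take the largest $J$ with $16\sqrt T\le\tau$. The error is then at most $64\sqrt2/\tau\le100/\tau$, and the norm is at most $\exp(\tau^{\gamma'})$. If $\tau<16$, take $p=0$, since $\|g\circ v\|_Q\le2\le100/\tau$. ∎

**Lemma C6** (from networks to ladders). *Let $F$ be a layered network on $\mathcal X$ with $l$ hidden layers, activation $\kappa$, arbitrary biases, and an affine output. Suppose that each hidden layer has at most $s$ units, and that each unit and the output have incoming weights of $\ell_1$-norm at most $s$, where $s\ge1$. Then $\widehat C^{(l+1)}(F-F(0))\le s^3$.*

*Proof.* Center every quantity by subtracting its value at the origin. We show by induction that the centered preactivations $u_j$ of layer $i$ have norm at most $s^3$ in a common $\mathcal H^{(i)}$. This is clear for $i=1$. If all $u_j$ vanish, then $F$ is constant and we are done. Otherwise, use Lemma C1(ii) with equal weights on the nonzero $u_j$. Each centered unit has the form $g_j\circ u_j$, with $g_j=\kappa(\cdot+b_j)-\kappa(b_j)\in\mathcal G$, so its norm is at most $\sqrt{s\cdot s^3}=s^2$. The next centered preactivations, or the centered output, then have norm at most $s^3$. ∎

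**Lemma C7** (from ladders to circuits). *Let $\iota(z)=\sum_{i=1}^nz_i\iota_i$ with $\|\iota_i\|_2\le1$, and let $Y=\{z\in\{0,1\}^n:\iota(z)\in\mathcal X\}$. For every $f\in\mathcal U^{(l)}$ and every integer $M\ge1$, some depth-$(l-1)$ sum is within $1/M$ of $f\circ\iota$ on $Y$. Its size is bounded by a polynomial in $nM$ that depends only on $l$.*

*Proof.* For $l=1$, the function $f\circ\iota$ is itself such a sum. Let $f\in\mathcal U^{(l+1)}$. We make four approximations, each with error at most $1/(4M)$ on $Y$.

1. By Lemma C1(i), replace $f$ by a convex combination of functions $g\circ v$ with $g\in\mathcal G$ and $v\in\mathcal U^{(l)}$. These functions are bounded by one.
2. By Hoeffding's inequality and a union bound over $Y$, replace the combination by an average of $O(nM^2)$ of its terms.
3. By induction and rounding, replace each $v\circ\iota$ by a depth-$(l-1)$ sum $\Gamma$ within $(4M)^{-2}$, of polynomial size and with a common polynomial denominator. Then $|\Gamma|\le2$ on $Y$.
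4. Replace each $g$ on $[-2,2]$ by a step function with jumps of size at most one at the multiples of $(4M)^{-2}$.

After clearing denominators, each step applied to $\Gamma$ is one threshold gate with polynomially bounded integer weights. The result is a depth-$l$ sum of polynomial size. ∎

## D External Lemmas

**Lemma D1** (Hölder estimate [1, Lemmas C1 and C2]). *Every $f\in\mathcal U^{(l)}$ satisfies $f(0)=0$ and $|f(x)-f(x')|\le\|x-x'\|_2^{2^{1-l}}$. In particular, $\|f\|_\infty\le1$.*

**Lemma D2** (approximate degree of majority [15]). *For odd $m$, let $\mathrm{MAJ}(z)=\mathbb 1\{\sum_jz_j>0\}$ on $\{\pm1\}^m$. There is a universal $c_0\in(0,1]$ such that every real polynomial within $1/3$ of $\mathrm{MAJ}$ on $\{\pm1\}^m$ has degree at least $c_0m$.*

**Lemma D3** (Rudin–Shapiro sequences [16]). *If $N$ is a power of two, there are signs $\epsilon_1,\dots,\epsilon_N$ such that $|\sum_{a=1}^N\epsilon_ae^{ia\vartheta}|\le\sqrt{2N}$ for all real $\vartheta$.*

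## References

[1] M. Mohammadigohari, G. Di Fatta, G. Nicosia, and P. M. Pardalos, Brownian kernel ladders. arXiv:2606.15812 (2026).

[2] B. Follain and F. Bach, Enhanced feature learning via regularisation: integrating neural networks and kernel methods. arXiv:2407.17280 (2024).

[3] M. Mohammadigohari, Variation Brownian kernel ladders. arXiv:2608.13882 (2026).

[4] M. Mohammadigohari, Common covariance geometry and certification for Brownian kernel ladders. arXiv:2609.29525 (2026).

[5] M. Mohammadigohari and P. Sang, Gaussian kernel ladders: cumulative depth, adaptive selection, and finite realization. arXiv:2612.42374.

[6] R. Eldan and O. Shamir, The power of depth for feedforward neural networks. *COLT* (2016).

[7] A. Daniely, Depth separation for neural networks. *COLT* (2017).

[8] S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro, Depth separation in norm-bounded infinite-width neural networks. *COLT* (2024).

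[9] I. Safran, R. Eldan, and O. Shamir, Depth separations in neural networks: what is actually being separated? *COLT* (2019).

[10] L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna, Depth separation beyond radial functions. *J. Mach. Learn. Res.* 23 (2022).

[11] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39 (1993).

[12] J.-P. Kahane, *Séries de Fourier absolument convergentes*. Springer (1970).

[13] A. A. Sherstov, The pattern matrix method. *SIAM J. Comput.* 40 (2011).

[14] Y. Shi and Y. Zhu, Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.* 9 (2009).

[15] R. Paturi, On the degree of polynomials that approximate symmetric Boolean functions. *STOC* (1992).

[16] W. Rudin, Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10 (1959).

[17] G. Vardi and O. Shamir, Neural networks with small weights and depth-separation barriers. *NeurIPS* (2020).

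[18] W. Maass, G. Schnitger, and E. D. Sontag, On the computational power of sigmoid versus Boolean threshold circuits. *FOCS* (1991).

[19] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán, Threshold circuits of bounded depth. *J. Comput. System Sci.* 46 (1993).
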